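# Truth Learning in a Social Network Requires Large Independent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a social network guess a binary ground truth one at a time, each using a noisy private signal and the guesses of her earlier neighbors. On a complete graph, rational agents soon stop using their signals. We prove that on every graph and under every ordering, the expected number of Bayesian agents who use their signals is at most a constant times the independence number. The same bound holds for the information carried by all guesses together, and both bounds are tight on every graph.

We deduce that a connected dense network, or a regular expander of any degree, can be ordered to learn the truth if and only if its independence number is large. A general connected network can fail only if it is a chain of pieces of small independence number. Finally, when the signal accuracy is part of the input, it is NP-hard to tell whether an undirected network has optimal learning rate $1-o(1)$ or $\frac12+o(1)$.

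## 1 Introduction

A large population holds enough independent evidence to settle almost any yes-or-no question. Whether it does so depends on who sees whom. If everybody sees all earlier decisions, rational agents herd, and most of the evidence is never revealed [2, 4, 15]. If nobody sees anything, the evidence is revealed but never combined.

Between these extremes, the standard remedy is to let some mutually non-adjacent agents decide first and have a common neighbor pool their decisions [14]. This needs a large independent set. But Bayesian agents can draw subtle inferences from the disagreements they see, and a planner has $n!$ orderings with which to exploit this. Can some ordering reveal substantially more than an independent set does? We show that none can.

**Our Model.** We use the sequential model of Lu, Chong, Lu and Gao [14] and of Úradník, Wang and Gao [16]. Each agent has a signal that is correct with probability $p$, acts once, and sees her earlier neighbors. The learning rate is the expected fraction of correct agents. A sequence of networks achieves *asymptotic truth learning* if, under suitable orderings, this rate tends to 1.

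Úradník et al. proved that optimizing the rate on directed graphs is NP-hard, even within a constant factor close to 1. They asked how learning relates to independent sets and cliques, and which graphs have rates bounded away from 1. They also record the conjecture of Lu et al., whose networks are undirected, that deciding asymptotic truth learning is NP-hard.

**Our Results.** Let $\alpha$ be the independence number of the network.

1. *The independence bound* (Theorem 3.1). Under every ordering, $O_p(\alpha)$ agents use their signals in expectation, and all actions together carry $O_p(\alpha)$ information. So every agent errs with probability at least $e^{-O_p(\alpha)}$. The case $\alpha=1$ is the classical herding theorem. The bound extends to general bounded signals and arbitrary tie-breaking.

2. *Which networks learn* (Theorems 5.1 and 5.2). On connected graphs of linear minimum degree, the optimal error is $e^{-\Theta(\alpha)}+\Theta(\ln n/n)$. Regular expanders learn exactly when $\alpha\to\infty$. Any connected network that fails has no large induced star and has bounded path independence number.

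3. *Optimal inapproximability* (Theorem 6.1). On undirected graphs, it is NP-hard to distinguish optimal rate $1-o(1)$ from $\frac12+o(1)$. Every ordering has rate above $\frac12$, so no larger gap is possible.

The third result proves the conjecture when $p$ is part of the input, as it is in the decision problem of [16]. For fixed $p$ we do not prove NP-hardness. We show instead that finding orderings that learn is as hard as finding independent sets of unbounded size (Theorem 6.3).

**Related Literature.** The closest earlier argument is that of Lu et al. [14, Proposition 6], for very dense random graphs. They observe that the agents with at most one earlier neighbor induce a forest, and argue that if these agents all err, then everyone does. This is valid for majority vote, and we recall it in Section 4. For Bayesian agents the step fails on general networks: Chen [6] constructs one in which a rational agent contradicts a unanimous history. Moreover, that approach yields only one exponentially unlikely bad event, whereas our hardness proof needs a bound on the total information.

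Guo, Xiong and Gao [10, Proposition 4.1] state that learning under a *random* ordering requires $\alpha\to\infty$. Theorem 3.1 implies this, covers every ordering, and gives the sharp dependence on $\alpha$. Chen [6] proves that learning fails if each agent observes a clique. He also shows that it can succeed when each agent observes boundedly many others, correcting a claim in [1]. So our bound has no analogue in terms of the independence numbers of the observed neighborhoods.

On the positive side, Lu et al. obtain learning from an induced star whose leaves disconnect few vertices, and from binary trees in grids and butterflies. We show that in a connected graph no further connectivity hypothesis is needed. Hązła et al. [11] study a different computational question, the hardness of an individual agent's inference.

## 2 Problem Statement

**Definition 2.1 (Social network).** A *social network* is a triple $(G,q,p)$, where $G=(V,E)$ is an undirected graph on $n$ agents, $q\in(0,1)$ and $p\in(\frac12,1)$. The ground truth $\theta\in\{0,1\}$ equals 1 with probability $q$. Given $\theta$, the signals $s_v\in\{0,1\}$ are independent, and each equals $\theta$ with probability $p$.

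Agents act in a commonly known ordering $\sigma$. Agent $v$ *observes* her earlier neighbors, and $N_v$ is the tuple of their actions. She then takes an action $a_v\in\{0,1\}$.

Under the *Bayesian rule*, $a_v$ is the more likely state given $(s_v,N_v)$, with ties broken by a private fair coin. Under *majority vote*, it is the majority of $(s_v,N_v)$, with ties broken by $s_v$. Agents are Bayesian unless we say otherwise.

**Definition 2.2 (Learning rate).** Let $e_v=\Pr[a_v\ne\theta]$. The *learning rate* (LR) of $\sigma$ is $1-\frac1n\sum_v e_v$. Its maximum over $\sigma$ is $\mathcal L^*(G)$, and the *optimal error* is $\varepsilon^*(G)=1-\mathcal L^*(G)$. A sequence of graphs *learns* if $\varepsilon^*\to0$ along it.

Two quantities measure what an ordering reveals.

**Definition 2.3 (Unpredictability and information).** Let $\pi_v=\Pr[a_v=1\mid\theta,N_v]$. The *unpredictability* of $v$ is
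$$\delta_v=\mathbb E[\min(\pi_v,1-\pi_v)].$$
Let $P_i$ be the law of $(a_v)_{v\in V}$ given $\theta=i$, and let $D$ be the Kullback–Leibler divergence. The *information* of the ordering is
$$\mathcal I=q\,D(P_1\|P_0)+(1-q)\,D(P_0\|P_1).$$

We say that $v$ *uses her signal* if the realized $N_v$ does not determine $a_v$. In that case each action has conditional probability at least $(1-p)/2$. So $v$ uses her signal with probability at most $2\delta_v/(1-p)$.

Throughout, we write
$$\beta=p-\tfrac12,\qquad B=\frac p{1-p},\qquad K=2(B-1)\ln B,\qquad C_p=\frac{18K}{\beta}=\frac{72\ln B}{1-p}.$$

## 3 Proof of the Independence Bound for the Bayesian Model

**Theorem 3.1.** *For every social network and every ordering, the following hold.*

*(a) Every $S\subseteq V$ satisfies $\sum_{v\in S}\delta_v\le 18\,\alpha(G[S])/\beta$.*

*(b) $\mathcal I\le C_p\,\alpha(G)$.*

*(c) Every guess of $\theta$ based on all $n$ actions, and in particular every $a_v$, is wrong with probability at least $\frac12\min(q,1-q)\,e^{-C_p\alpha(G)}$.*

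For $q=\frac12$ the dependence on $\alpha$ is tight on every graph. If a maximum independent set acts first, its members announce their signals. Then $\sum_v\delta_v\ge(1-p)\alpha$ and $\mathcal I\ge2\beta\alpha\ln B$. By Hoeffding's inequality, the majority of these announcements errs with probability at most $e^{-2\beta^2\alpha}$.

### 3.1 Proof Idea

We never compute a posterior. Instead, we place the agents on a line according to their accuracy. An unpredictable agent $v$ often disagrees with each agent $x$ to her left. Anyone who sees both can settle the disagreement with her own signal, and so lies noticeably to the right of $x$.

Hence a certain adjacency pattern is forbidden near $v$, at distances up to $\beta\delta_v$. We use these forbidden patterns to build an independent set, from the smallest scale to the largest. Averaging over all windows of a given length makes the gains at different scales add up.

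### 3.2 The Accuracy Order

An agent can follow her signal or copy a neighbor. Therefore $e_w\le1-p$, and $e_w\le e_x$ whenever $w$ observes $x$. This is the usual *improvement principle* [1, 3, 14].

Write $x\prec v$ if $e_x>e_v$, or if $e_x=e_v$ and $x$ acts before $v$. This is a linear order, and $x\prec w$ whenever $w$ observes $x$. Two facts follow.

- If $x\prec w$ are adjacent, then $w$ observes $x$.
- The action $a_x$ is a function of the signals and coins of agents $u\preceq x$.

The next lemma quantifies the benefit of seeing two predecessors, a theme that goes back at least to Banerjee and Fudenberg [3].

**Lemma 3.2 (Two neighbors).** *If $x\prec v\prec w$ and $w$ is adjacent to both $x$ and $v$, then $e_x-e_w\ge\beta\delta_v$.*

*Proof.* Let $d=\Pr[a_x\ne a_v]$. Condition on $\theta$ and on the signals and coins of all agents $u\prec v$. This fixes $a_x$ and $N_v$, and $a_v$ then equals 1 with probability $\pi_v$. Hence $d\ge\delta_v$.

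Agent $w$ observes both $x$ and $v$. She could copy them when they agree and follow $s_w$ otherwise. They are both wrong with probability $(e_x+e_v-d)/2$. Her actual rule is optimal and $e_v\le e_x$, so
$$e_w\le\frac{e_x+e_v-d}2+(1-p)d\le e_x-\beta d.\qquad\square$$

### 3.3 Building an Independent Set

This subsection concerns an arbitrary graph $H$ with a linear order $\prec$ on its vertices. A *segment* is a possibly empty set of consecutive vertices. A *split* of a segment $J$ is a partition into segments $L,M,R$, in this order.

**Definition 3.3 (Barrier).** A vertex $v$ of a segment $J$ is a *barrier* of $J$ if there are no $x,w\in J$ such that $x\prec v\prec w$ and $w$ is adjacent to both $x$ and $v$.

**Lemma 3.4 (Splitting).** *Let $L,M,R$ be a split of $J$, and let $U\subseteq M$ consist of barriers of $J$. From independent sets $I_L\subseteq L$ and $I_R\subseteq R$, one can construct in polynomial time an independent set $I\subseteq J$ with*
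$$2|I|\ge|I_L|+|I_R|+\tfrac12|U|.$$

*Proof.* Each $w\in J$ has at most one neighbor in $U$ that precedes it. Indeed, if $v\prec v'$ were two such neighbors, then $v'$ would not be a barrier. So $H[U]$ is a forest, and it contains an independent set $I_M$ with $|I_M|\ge|U|/2$.

Let $W$ be the set of vertices of $I_R$ that have a neighbor in $I_M$. We form two independent sets.

First, each $w\in W$ is adjacent to a barrier lying between $L$ and $w$, so it has no neighbor in $L$. Thus $I_L\cup W$ is independent.

Second, each $w\in W$ has exactly one neighbor in $I_M$. Deleting these neighbors from $I_M\cup I_R$ leaves an independent set of size at least $|I_M|+|I_R|-|W|$.

The two sizes sum to at least $|I_L|+|I_R|+|I_M|$. Let $I$ be the larger set. $\square$

Call a nonnegative function $f$ on segments *admissible* if $f(\emptyset)=0$, it is monotone under inclusion, and
$$2f(J)\ge f(L)+f(R)+\tfrac12|U|\tag{1}$$
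for all $J,L,M,R,U$ as in Lemma 3.4. That lemma shows that $f(J)=\alpha(H[J])$ is admissible.

**Lemma 3.5 (Packing).** *Give the vertices of $H$ positions $t_v\in[0,\frac12]$, nondecreasing along $\prec$, and weights $r_v\in[0,\frac14]$. Suppose that $t_w-t_x\ge r_v$ whenever $x\prec v\prec w$ and $w$ is adjacent to both $x$ and $v$. Then every admissible $f$ satisfies*
$$\sum_v r_v\le18\,f(V(H)).$$

*Proof.* Identify a real interval with the segment of vertices whose positions lie in it. For $\ell>0$, define
$$g(\ell)=\int_{\mathbb R}f\big([y,y+\ell)\big)\,dy.$$
The integrand is a step function that vanishes outside $(-\ell,\frac12]$. In particular, $g(\frac14)\le\frac34f(V(H))$.

Split $J=[y,y+3\ell)$ into three half-open intervals $L,M,R$ of length $\ell$. Positions in $J$ differ by less than $3\ell$, so every $v\in M$ with $r_v\ge3\ell$ is a barrier of $J$. Apply (1) with $U$ the set of these vertices, and integrate over $y$. A given vertex lies in $M$ for a set of $y$ of measure $\ell$, so
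$$g(3\ell)-g(\ell)\ge\frac\ell4\,\big|\{v:r_v\ge3\ell\}\big|.$$

Let $\ell_j=3^{-j}/4$. Summing over $\ell=\ell_1,\ell_2,\dots$ and using $g\ge0$ gives
$$g(\tfrac14)\ge\frac14\sum_v\ \sum_{j\ge1:\ 3\ell_j\le r_v}\ell_j.$$
If $r_v>0$, the first index $j$ in the inner sum has $\ell_j\ge r_v/9$. The inner sum is geometric and equals $\frac32\ell_j\ge r_v/6$. Therefore
$$\sum_vr_v\le24\,g(\tfrac14)\le18f(V(H)).\qquad\square$$

### 3.4 From Unpredictability to Information

**Lemma 3.6.** *We have $\mathcal I\le K\sum_v\delta_v$. Moreover, every guess of $\theta$ based on the actions errs with probability at least $\frac12\min(q,1-q)e^{-\mathcal I}$.*

*Proof.* Fix an agent $v$, a state $\theta$, and the actions of all agents who act before $v$. Then $a_v$ is a randomized function of $s_v$, and this function does not depend on the state. So the probability of either action changes by a factor of at most $B$ when the state is flipped.

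Let $a=\min(\pi_v,1-\pi_v)$ be the probability of the less likely action, and let $b$ be the probability of that action in the other state. Then $|a-b|\le(B-1)a$. If $a=0$, the two conditional laws coincide. Otherwise, we bound their divergence by its symmetrization:
$$D\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b)\big)\le(a-b)\Big(\ln\frac ab-\ln\frac{1-a}{1-b}\Big)\le2|a-b|\ln B\le Ka.$$
Now average over $\theta$ and the earlier actions, and sum over $v$. By the chain rule for divergence, the left side becomes $\mathcal I$. The right side becomes $K\sum_v\delta_v$.

The Bretagnolle–Huber inequality [5] states that $P(A)+Q(A^c)\ge\frac12e^{-D(P\|Q)}$ for all distributions $P,Q$ and events $A$. One of the two divergences between $P_0$ and $P_1$ is at most $\mathcal I$. So the error probabilities of any guess in the two states sum to at least $\frac12e^{-\mathcal I}$. $\square$

*Proof of Theorem 3.1.* Take $H=G[S]$ with the accuracy order, and set $t_v=\frac12-e_v$ and $r_v=\beta\delta_v$. Lemma 3.2 supplies the hypothesis of Lemma 3.5. Applying that lemma with $f(J)=\alpha(H[J])$ gives (a). Parts (b) and (c) follow from (a) with $S=V$ and Lemma 3.6. $\square$

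### 3.5 Generalization for Other Signals

Apart from optimality and conditional independence, the proof used only two properties of the signals.

- Each agent has a possibly randomized guess, based on her signal alone, that is correct with probability at least $p$ in each state.
- The likelihood ratio of each signal lies in $[1/B,B]$.

So Theorem 3.1 holds, with constant $18K/\beta$, for any signals with these properties. They may differ between agents, and ties may be broken by any private rule. Part (a) needs only the first property. For a directed network with a given ordering, apply the theorem to the graph that joins two agents when one observes the other.

Every informative signal has the first property for some $p>\frac12$. Consequently, in the model of Acemoglu et al. [1] with bounded private beliefs, *no equilibrium on a deterministic network of finite independence number achieves asymptotic learning.*

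## 4 The Independence Bound for Majority Dynamics

For majority vote, the analogue of Theorem 3.1(c) follows from the argument of Lu et al. [14]. We record it for use in Section 6.

**Lemma 4.1 (after [14]).** *Given $G$ and $\sigma$, one can find in polynomial time an independent set $I$ such that, under majority vote, all agents err together with probability at least $(1-p)^{2|I|}$.*

*Proof.* The set $F$ of agents with at most one earlier neighbor induces a forest. Let $I$ be the larger class of a 2-coloring of it. Suppose that all signals in $F$ are wrong. Agents in $F$ follow their signals, and so err. By induction along $\sigma$, every other agent observes at least two actions, all of them wrong, and errs too. $\square$

## 5 Characterizing the Networks that Learn

From now on $q=\frac12$, and in this section $p$ is fixed.

A $d$-regular graph with $d\ge1$ has *conductance at least $\gamma$* if at least $\gamma d|A|$ edges leave every set $A$ of at most $n/2$ vertices. A *path decomposition* is a sequence of vertex sets, called bags, such that each vertex lies in a nonempty run of consecutive bags and each edge lies in some bag. The *path independence number* is the least $k$ for which some path decomposition has all bags of independence number at most $k$.

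**Theorem 5.1.** *Fix $\gamma>0$.*

*(a) There are $c,C>0$ such that every connected graph $G$ of minimum degree at least $\gamma n$ satisfies*
$$c\Big(e^{-C\alpha(G)}+\frac{\ln n}n\Big)\le\varepsilon^*(G)\le C\Big(e^{-c\alpha(G)}+\frac{\ln n}n\Big).$$

*(b) A sequence of regular graphs of conductance at least $\gamma$, with arbitrary degrees, learns if and only if $\alpha\to\infty$.*

**Theorem 5.2.** *For every $\varepsilon>0$ there is a $k$ such that every connected graph with $\varepsilon^*(G)>\varepsilon$ has no induced $K_{1,k}$ and has path independence number at most $k$.*

For example, by Ramsey's theorem, connected graphs of bounded clique number learn whenever their maximum degree or their pathwidth tends to infinity.

### 5.1 Spreading an Accurate Action

As in [14], we make one agent accurate and spread her action through the graph. The agents who inform her may block the spread. The next lemma shows that, among many disjoint sets of informants, one blocks little.

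**Lemma 5.3 (Spreading).** *Let $G$ be connected, and let $Z,X_1,\dots,X_m$ be disjoint nonempty sets such that $G[Z]$ and every $G[Z\cup X_i]$ are connected. Suppose that each $X_i$ can act first, in some order, so that some agent of $Z$ acting next errs with probability at most $\eta$.*

*Let $W_i$ be the set of vertices of $G$ outside the component of $G-X_i$ that contains $Z$. Then $\varepsilon^*(G)\le\eta+|W_i|/n$ for every $i$, and $|W_i|\le n/m$ for some $i$.*

*Proof.* After $X_i$, traverse the component of $Z$ in $G-X_i$ by breadth-first search from the accurate agent. By the improvement principle, every agent in that component errs with probability at most $\eta$. This gives the first claim.

For the second, we show that the sets $W_i$ are disjoint. Given a vertex $u$, take a shortest path from $u$ to $Z\cup X_1\cup\dots\cup X_m$. If it ends in $Z$, then $u$ lies in no $W_j$. If it ends in $X_i$, extend it to $Z$ inside $Z\cup X_i$. The result avoids every other $X_j$, so $u\notin W_j$ for $j\ne i$. $\square$

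Suppose that a connected graph $G$ has an induced star with $mk$ leaves. Let $Z$ be its center, and divide the leaves into $m$ groups of size $k$. The center could follow the majority of a group, so
$$\varepsilon^*(G)\le e^{-2\beta^2k}+1/m.\tag{2}$$

### 5.2 Binary Trees

Let $T_h$ be the complete binary tree of height $h$. It is an *induced minor* of $G$ if there are disjoint nonempty connected sets $Y_x\subseteq V$, one for each node $x$, such that distinct $Y_x$ and $Y_y$ are joined by an edge exactly when $xy$ is an edge of $T_h$.

Let $\kappa=(1-p)(1+2p)$, which is less than 1. The next proof combines the tree aggregation of [14] with a routing argument similar to one in [12].

**Lemma 5.4.** *If a connected graph $G$ has $T_{3h}$ as an induced minor, with $h\ge1$, then $\varepsilon^*(G)\le\kappa^h+2^{-h}$.*

*Proof.* Let $V_x$ be the union of the sets $Y_z$ over the subtree rooted at $x$. We prove the following by induction on $j$.

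*Claim.* Let $x$ have height $2j$ and parent $y$. There is a connected set $X\subseteq V_x$ in which exactly one vertex $r$ has a neighbor in $Y_y$. Moreover, $X$ can act first in an order that gives $e_r\le(1-p)\kappa^j$.

For $j=0$, take a single vertex of $Y_x$ with a neighbor in $Y_y$.

For $j\ge1$, let $z$ be a child of $x$. Apply the claim to the two children of $z$, obtaining $(X_1,r_1)$ and $(X_2,r_2)$. Let $P$ be a shortest $r_1$–$r_2$ path in $G[Y_z\cup\{r_1,r_2\}]$. It is induced and has nonempty interior.

Next take a shortest path from the interior of $P$ to $Y_y$ in $G[Y_z\cup Y_x\cup Y_y]$, and delete its last vertex. Call the result $Q$, its first vertex $w$, and its last vertex $r$. The set $X=X_1\cup X_2\cup P\cup Q$ is connected, and only $r$ has a neighbor in $Y_y$.

For $i=1,2$, let $X_i$ act, followed by the vertices of $P$ strictly between $r_i$ and $w$, in path order. Then let $Q$ act, starting from $w$.

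No edge joins the two groups that act before $w$. So the two neighbors of $w$ on $P$ act independently given $\theta$. Their error probabilities $\eta_1,\eta_2$ are at most $\eta=(1-p)\kappa^{j-1}$, and by symmetry they do not depend on the state. The rule used in Lemma 3.2 gives
$$e_w\le(1-p)(\eta_1+\eta_2)+(2p-1)\eta_1\eta_2\le\kappa\eta.$$
Since $e_r\le e_w$, the claim follows.

Apply the claim to the $2^h$ nodes at depth $h$. Then use Lemma 5.3, with $Z$ the union of the sets $Y_y$ at smaller depth. $\square$

### 5.3 Proofs of the Theorems

*Proof of Theorem 5.2.* By (2) and Lemma 5.4, there are $t$ and $h$, depending only on $p$ and $\varepsilon$, such that $G$ has no induced $K_{1,t}$ and no induced minor $T_{3h}$. Hickingbotham and Joret [13] prove that, for every $t$ and every forest $F$, the graphs with no induced $K_{1,t}$ and no induced minor $F$ have bounded path independence number. $\square$

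*Proof of Theorem 5.1(a).* For the lower bound, Theorem 3.1(c) gives $\varepsilon^*\ge\frac14e^{-C_p\alpha}$. Also $\delta_v\le e_v$ for every $v$, so Lemma 3.6 gives $\varepsilon^*\ge\frac14e^{-Kn\varepsilon^*}$. Hence either $\varepsilon^*\ge\frac{\ln n}{2Kn}$, or $\varepsilon^*\ge\frac1{4\sqrt n}\ge\frac{\ln n}{4n}$.

For the upper bound, at least $\gamma n\alpha$ edges leave a maximum independent set. So some vertex is the center of an induced star with at least $\gamma\alpha$ leaves. Set
$$m=\lceil3/\gamma\rceil,\qquad k=\min\big(\lfloor\gamma\alpha/m\rfloor,\ \lceil\ln n/(2\beta^2)\rceil\big).$$
By enlarging $C$, we may assume that $1\le k\le\gamma n/2$.

Apply Lemma 5.3 to $m$ groups of $k$ leaves. Some group has $|W_i|\le\gamma n/3$. Every component of $G-X_i$ has at least $\gamma n/2$ vertices, so $W_i=X_i$. Therefore $\varepsilon^*\le e^{-2\beta^2k}+k/n$, which is the stated bound. $\square$

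*Proof of Theorem 5.1(b).* Necessity is Theorem 3.1(c). For sufficiency, we show that $\varepsilon^*(G)>\varepsilon$ forces $\alpha(G)$ to be bounded. Take $k$ and a path decomposition from Theorem 5.2. Each bag has at most $k(d+1)\le2kd$ vertices.

Sort the vertices by the first bag that contains them, and let $A$ consist of the first $\lfloor n/2\rfloor$. Every vertex of $A$ with a neighbor outside $A$ lies in the first bag that is not contained in $A$. Thus $\gamma d\lfloor n/2\rfloor\le2kd^2$, and so $n\le6kd/\gamma$.

Finally, each vertex has fewer than $k$ neighbors in a maximum independent set. Hence $d\alpha\le kn$, and $\alpha\le6k^2/\gamma$. $\square$

The connected networks left undecided by Theorems 3.1 and 5.2 are long chains of pieces of small independence number. Both outcomes occur among them. Paths do not learn, whereas Appendix A constructs graphs of bounded bandwidth that do.

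## 6 Approximating the Optimal LR

**Theorem 6.1.** *Given an undirected graph $G$ and a rational $p$, it is NP-hard to distinguish*
$$\mathcal L^*(G)\ge1-n^{-1/9}\qquad\text{from}\qquad\mathcal L^*(G)\le\tfrac12+n^{-1/9}.$$
*Moreover, for every constant $\xi>0$, no polynomial-time algorithm always finds an ordering of LR at least $(\frac12+\xi)\mathcal L^*(G)$, unless $\mathsf P=\mathsf{NP}$.*

The second statement needs an additional step, because we have no efficient way to evaluate the LR of an ordering. We show that a good ordering can be turned into a large independent set without evaluating it.

**Lemma 6.2 (Extraction).** *Given only $G$ and $\sigma$, one can find in polynomial time an independent set of size at least $\big(\frac\beta{18}\sum_v\delta_v\big)^{1/2}$.*

*Proof.* Orient the edges according to $\sigma$, and consider the reachability order. By Dilworth's theorem, in its bipartite matching form [9], we can compute an antichain of some size $k$ and a partition of $V$ into $k$ chains. The antichain is an independent set.

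On each chain $\Gamma$, the accuracy order agrees with $\sigma$. So the segments and barriers of $G[\Gamma]$ are known. We compute an independent set $F(J)\subseteq J$ for each segment $J$, in order of increasing length, starting from $F(\emptyset)=\emptyset$. Let $F(J)$ be the largest of the following candidates:

- the sets $F(J')$, for proper subsegments $J'$ of $J$;
- for each split of $J$ with $M\ne\emptyset$, the set that Lemma 3.4 builds from $F(L)$, $F(R)$ and all barriers of $J$ in $M$.

The function $|F|$ is admissible, since (1) follows from monotonicity when $M=\emptyset$. Lemmas 3.2 and 3.5 give $\beta\sum_{v\in\Gamma}\delta_v\le18|F(\Gamma)|$. Summing over the chains,
$$\beta\sum_v\delta_v\le18\,k\max_\Gamma|F(\Gamma)|.$$
Return the largest of the antichain and the sets $F(\Gamma)$. $\square$

*Proof of Theorem 6.1.* Zuckerman [17] proved that, for every $\tau>0$, it is NP-hard to distinguish $m$-vertex graphs $H$ with $\alpha(H)\ge m^{1-\tau}$ from those with $\alpha(H)\le m^\tau$. Take $\tau=\frac1{12}$, and assume that $m$ is large.

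Form $G$ by adding one vertex $z$ adjacent to all of $H$, and set $\beta=1/\lceil m^{1/3}\rceil$. Then $\alpha(G)=\alpha(H)$, $K=O(\beta^2)$ and $C_p=O(\beta)$.

Suppose that $\alpha(H)\ge m^{11/12}$. Let $k=\lceil m^{5/6}\rceil$ independent vertices act first, then $z$, then the rest. This gives
$$\varepsilon^*(G)\le e^{-2\beta^2k}+k/n=O(n^{-1/6}).$$

Suppose instead that $\alpha(H)\le m^{1/12}$. By Theorem 3.1(b), every ordering has $\mathcal I=O(m^{-1/4})$. By Pinsker's inequality, $P_0$ and $P_1$ are at total variation distance at most $\sqrt{\mathcal I/2}$. So every agent satisfies
$$1-e_v\le\tfrac12+\sqrt{\mathcal I/8}.\tag{3}$$
Hence $\mathcal L^*(G)\le\frac12+O(n^{-1/8})$, which proves the first statement.

Now suppose that an algorithm as in the second statement exists. When $\alpha(H)\ge m^{11/12}$, it returns an ordering of LR at least $\frac12+\frac\xi2$. Inequality (3) holds for every ordering, so $\mathcal I\ge2\xi^2$. Lemma 3.6 then gives $\sum_v\delta_v=\Omega(\xi^2/\beta^2)$.

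Lemma 6.2 now finds an independent set of size $\Omega(\xi m^{1/6})$, which exceeds $m^{1/12}$. No such set exists in the other case, so we can distinguish the two cases in polynomial time. $\square$

The extraction lemma also applies when $p$ is a constant.

**Theorem 6.3.** *Fix any $p\in(\frac12,1)$ and either aggregation rule. Suppose that a polynomial-time algorithm outputs orderings with LR tending to 1 on every sequence of graphs that learns. Then there are an unbounded nondecreasing function $\phi$ and a polynomial-time algorithm that finds, in every graph $H$, an independent set of size at least $\phi(\alpha(H))$.*

*Proof.* Let $H$ have $m$ vertices. Form $G_H$ by joining all of them to a new clique of size $m+2$.

We first show that $G_H$ learns along any sequence with $\alpha(H)\to\infty$. Let $k=\min(\alpha(H),\lceil\sqrt m\rceil)$ independent vertices act first, then the clique, then the rest. With probability $1-o(1)$, the correct signals among the first $k$ outnumber the wrong ones by at least two. Under majority vote, all later agents are then correct. Under the Bayesian rule, each later agent errs with probability $o(1)$, by the improvement principle. Since $k=o(n)$, the sequence learns.

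Run the assumed algorithm on $G_H$, and apply Lemma 6.2 or Lemma 4.1 to its ordering, according to the rule. If $\alpha(H)\to\infty$, the error of this ordering tends to 0. By Lemma 3.6 or Lemma 4.1, the size of the resulting independent set then tends to infinity. Independent sets of $G_H$ with at least two vertices lie in $H$, and we replace any smaller output by a vertex of $H$.

Let $\phi(a)$ be the least output size over all $H$ with $\alpha(H)\ge a$. It is nondecreasing, and the preceding paragraph shows that it is unbounded. $\square$

The conclusion of Theorem 6.3 is considered unlikely. A recent note [18] shows that no deterministic fixed-parameter algorithm guarantees cliques of unbounded size, unless $k$-Clique can be solved in time $n^{o(k)}$.

## 7 Conclusion

For a uniform prior and fixed signal accuracy, the most information that any ordering can draw from a network of rational agents is proportional to its independence number. For dense connected networks and regular expanders, this number also decides whether the agents themselves can learn. The connection is tight enough to transfer the hardness of independent set, and it shows that the trivial factor-2 approximation of the optimal learning rate is the best possible unless $\mathsf P=\mathsf{NP}$.

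### Future Work

The main remaining question is whether distinguishing LR $1-o(1)$ from LR at most $1-\varepsilon$ is NP-hard on undirected graphs when $p$ and $\varepsilon$ are constants. By Theorem 5.2, the connected no-instances of such a reduction must have bounded path independence number. It would therefore need a mechanism other than large induced stars or trees, perhaps that of Appendix A. A characterization of the chain-like networks that learn is also open, as is the optimal dependence of $C_p$ on $p$.

## Appendix A: Learning with Bounded Bandwidth

A graph has *bandwidth* at most $b$ if its vertices can be numbered $1,\dots,n$ so that adjacent vertices differ by at most $b$. Such graphs have bounded degree and bounded path independence number. So the next result shows that Theorem 5.2 has no converse.

It contrasts with the result of Drakopoulos et al. [8], that equilibrium agents who each observe a fixed number of immediate predecessors do not learn. The idea of waiting for a rare, very informative run comes from Cover's finite-memory test [7]. Here Bayesian agents must detect the run by following their own optimal rules.

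**Proposition A.1.** *For every $p$, some sequence of connected graphs of bounded bandwidth learns.*

*Proof.* We specify whom each agent observes, and let these pairs be the edges. A *leaf* of an agent is a pendant neighbor who acts before her, and so reveals one signal.

The majority of three signals has likelihood ratio
$$\rho=\frac{p^2(3-2p)}{(1-p)^2(1+2p)}\in(B,B^2).$$
Choose $k$ so large that
$$\eta_1:=\Pr[\mathrm{Bin}(2k,p)<k]\ <\ \eta_2:=\Pr[\mathrm{Bin}(2k,p)\le k]\ <\ 1-p.$$
Then choose an odd $k'$ so large that the error probability $\zeta$ of the majority of $k'$ signals satisfies $2\zeta<(1-\zeta)^2\eta_1(1-p)$.

*Blocks.* A block has layers $t=0,\dots,m$ and the following agents. We use the same symbol for an agent and her action.

- Agent $r_0$ has two leaves. For $t\ge1$, agent $r_t$ observes only $r_{t-1}$, and copies her because $\rho>B$. Call their common action $r$.
- For $t\ge1$, each of $u_t,u'_t$ observes $r_t$ and has $2k-1$ leaves. Since $1<\rho<B^2$, she follows the majority of her $2k$ signals and breaks ties by $r$. Given $\theta$ and $r$, these actions are independent. Each is wrong with probability $\eta$, where $\eta=\eta_1$ if $r=\theta$ and $\eta=\eta_2$ otherwise.
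- Each of $y_0,y'_0$ has $k'-1$ leaves. For $t\ge1$, both $y_t$ and $y'_t$ observe $y_{t-1}$ and $y'_{t-1}$. In addition, $y_t$ observes $u_t$, and $y'_t$ observes $u'_t$.

We claim that $y_t$ and $y'_t$ copy $y_{t-1}$ when $y_{t-1}=y'_{t-1}$, and otherwise copy $u_t$ and $u'_t$ respectively. We argue by induction on $t$, and by symmetry consider only $y_t$.

Suppose that $y_{t-1}=y'_{t-1}=x$, and fix any values of $u_t$ and of her signal. If $\theta=x$, these inputs have probability at least $(1-\zeta)^2\eta_1(1-p)$, because agreement between $y_0$ and $y'_0$ persists. If $\theta\ne x$, they have probability at most $2\zeta$, because one of $y_0,y'_0$ must be wrong. So she chooses $x$.

Suppose instead that $y_{t-1}\ne y'_{t-1}$. Given $\theta$ and $r$, each of the two unequal patterns has probability $\zeta(1-\zeta)(2\eta(1-\eta))^{t-1}$. This depends only on whether $r=\theta$. So, for some weights $w_1,w_2>0$, the pattern and $u_t$ together favor the state $u_t$ by the ratio
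$$\frac{w_1(1-\eta_1)+w_2(1-\eta_2)}{w_1\eta_1+w_2\eta_2}>B.$$
She therefore copies $u_t$ whatever her signal. This proves the claim.

Say that the block *reports* $x$ if $y_m\ne y'_m$ and $r\ne x$. In either state, it reports the true state with some probability $P>0$ and the false state with some probability $Q$, where
$$\frac QP=\rho\left(\frac{\eta_1(1-\eta_1)}{\eta_2(1-\eta_2)}\right)^m\longrightarrow0\quad\text{as }m\to\infty.$$

*The network.* Place disjoint blocks one after another. Alongside them run a path, with one agent per layer. The layers act in order, and the path agent acts last in her layer. Each path agent observes her predecessor on the path. In the last layer of a block, she also observes $r_m$, $y_m$ and $y'_m$.

Such an agent could follow the block's report if there is one, and otherwise copy her predecessor. Given $\theta$, the predecessor is independent of the block. So each block takes the error on the path from $e$ to at most $Q+(1-P-Q)e$. After sufficiently many blocks, the error is at most $2Q/P$.

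Now extend the path until the extension contains all but a $1/m$ fraction of the agents. The resulting graph has $\varepsilon^*\le2Q/P+1/m$, which tends to 0 as $m\to\infty$. Each layer has size bounded in terms of $p$, and edges join only equal or consecutive layers. So the bandwidth is bounded. $\square$
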